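# The Strength of Bounded-Pitch Inequalities, and the Optimal Size of Relaxations for Set Covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well the Bienstock-Zuckerberg pitch hierarchy approximates weighted set covering, and show that its trade-off between size and quality is essentially the best possible. With $m$ rows, the valid inequalities of pitch $\le k\le m$ have integrality gap at most $2+\ln(m/k)$. For $m\ge 16k$ this is tight in the worst case, up to an additive $O(\ln\ln(m/k))$. For fixed $0<\delta<1$ and problems with at most $m$ columns, the least size of a cost-independent relaxation that guarantees gap $(1-\delta)\ln m$ is $\exp(m^{\delta\pm o(1)})$, for linear and for semidefinite programs alike. The lower bounds need no complexity assumption; they use a recent rank theorem of Pelleriti and Pokutta. The Lasserre hierarchy does not achieve this trade-off: at level $m$ its gap can be $(1-o(1))\ln m$ on problems with at most $m^5$ columns.

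## 1 Introduction

Let $A$ be an $m\times n$, 0-1 matrix without zero rows. For $c\ge 0$ we study

$$\mathrm{opt}(c)=\min\{c^Tx : x\in\mathcal F\},\qquad \mathcal F=\{x\in\{0,1\}^n : Ax\ge \mathbf 1\}. \tag{1}$$

A *relaxation* is a convex set $R\supseteq\mathcal F$. It may depend on $A$ in any way, but not on $c$. Its *gap* is the least $\alpha$ such that $\mathrm{opt}(c)\le\alpha\, c^Tx$ for all $c\ge0$ and $x\in R$. The continuous relaxation has gap at most $1+\ln m$ [C79].

The *pitch* of a valid inequality $a^Tx\ge a_0$, with $a\ge0$ and $a_0>0$, is the least $t$ such that the $t$ smallest positive $a_j$ add up to at least $a_0$. Let $\mathcal P_k$ be the set of points of $[0,1]^n$ that satisfy all valid inequalities of pitch $\le k$. Bienstock and Zuckerberg [BZ04] showed that, for fixed $k$, a polynomial-size lifting to the subset algebra implies all these inequalities. They then asked how strong the inequalities are. Our first result answers this in terms of the gap.

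**Theorem 1.1** *Let $1\le k\le m$.*

*(a) For every matrix with $m$ rows, $\mathcal P_k$ has gap at most $2+\ln(m/k)$.*

*(b) There is an absolute constant $C$ such that, if $m\ge16k$, then for some matrix with $m$ rows $\mathcal P_k$ has gap at least $\ln(m/k)-C\ln\ln(m/k)$.*

The broader question behind [BZ04] is how strong a lifted formulation of a given size can be made. Could a better choice of lifted variables, or positive-semidefiniteness, improve on pitch? Our main result says that for set covering, in the worst case, it cannot do so by much. Here the size of a linear program is its number of inequalities, and that of a semidefinite program is its matrix order.

**Theorem 1.2** *There is an absolute constant $C$ such that the following hold for all $m$ and all real $\alpha\ge2$.*

*(a) Every problem with $m$ rows and $n$ columns has a linear relaxation of gap at most $\alpha$ and size at most $4n\exp(\alpha\lceil m e^{2-\alpha}\rceil)$.*

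*(b) Suppose $\kappa=me^{-\alpha}/(C\alpha^{43})\ge1$. Then there is a problem with $m$ rows and at most $m\exp(C\alpha^6)$ columns for which every linear or semidefinite relaxation of gap at most $\alpha$ has size greater than $e^{\kappa}$.*

*(c) Suppose $\kappa=m\exp(-\alpha-C\sqrt{\alpha\ln\alpha})\ge1$. Then the same conclusion holds for a problem with $m$ rows and at most $m$ columns.*

Thus, apart from the factor $n$, the logarithm of the optimal size is $me^{-\alpha}$ up to a factor polynomial in $\alpha$, as long as the hypothesis of (b) holds. Part (c) is less precise than (b), but it applies to square matrices. It gives:

**Corollary 1.3** *Consider problems with $m$ rows and at most $m$ columns.*

*(a) Fix $0<\delta<1$. The least size that guarantees gap $(1-\delta)\ln m$ is $\exp(m^{\delta\pm o(1)})$, both for linear and for semidefinite relaxations. This is attained by a linear lifting that implies the inequalities of pitch $\le\lceil e^2m^\delta\rceil$.*

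*(b) Semidefinite relaxations of polynomial size have worst-case gap at least $\ln m-O(\sqrt{\ln m\ln\ln m})$.*

One might expect any strong hierarchy to achieve this trade-off. In fact the Lasserre hierarchy does not, although it dominates the Sherali-Adams and $N_+$ operators [L03].

**Theorem 1.4** *Let $r\ge1$ be an integer and $0<\varepsilon\le1/2$. Obtain $A'$ from $A$ by making $\lceil32r^3/\varepsilon^3\rceil$ copies of each column, each with the cost of its original. Then the level-$r$ Lasserre bound for $A'$ is at most $(1-\varepsilon)^{-2}$ times the value of the continuous relaxation for $A$.*

*Consequently, for all large $m$ there is a problem with $m$ rows and at most $m^5$ columns on which level $m$ of the Lasserre hierarchy has gap at least $(1-o(1))\ln m$, while $\mathcal P_m$ has gap at most $2$.*

The upper bounds have short proofs, given in Section 3. The lower bounds are proved in Section 4, and Theorem 1.4 in the Appendix.

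## 2 Background

The pitch hierarchy is known to approximate the Chvátal-Gomory closures of fixed rank [BZ06]. Its construction was simplified and made smaller in [M20] and [FHW21].

For algorithms, Cygan, Kowalik and Wykurz [CKW09] obtain ratio $\ln(m/k)+O(1)$ in time $2^{O(k)}$ times a polynomial. They cover most rows greedily and the remaining ones optimally. Under the Exponential Time Hypothesis, ratio $(1-\delta)\ln m$ requires time $\exp(m^{\delta-o(1)})$ [CHK20], a result that builds on [F98] and [M15].

Chlamtáč, Friggstad and Georgiou [CFG13] asked whether lift-and-project methods reproduce this trade-off. They obtained it by adding a guessed bound on the objective to the constraints before lifting. They also showed that, without this step, the Sherali-Adams gap remains $(1-\varepsilon)\ln m$ at level $\Omega(m)$; see [AAT05] for $N_+$. Theorem 1.1(a) shows that the step is unnecessary when one lifts to the subset algebra.

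The lower bounds for *arbitrary* formulations of set covering that we know of concern constant gaps. They are due to [BFPS19] for linear formulations of graph and hypergraph vertex cover, and to [PP26] for semidefinite formulations of vertex cover. Theorem 1.2 is an unconditional counterpart of [CHK20] that covers constant and logarithmic gaps together.

### 2.1 Semidefinite rank

A relaxation is *linear of size $S$* if it is an affine image of a polyhedron given by $S$ inequalities and any number of equations. It is *semidefinite of size $S$* if it is an affine image of an affine slice of the cone of $S\times S$ positive-semidefinite matrices. The first notion is a special case of the second.

The *psd rank* of a nonnegative matrix $H$ is the least $r$ such that $H_{ij}=\mathrm{tr}(B_iB'_j)$ for positive-semidefinite $r\times r$ matrices $B_i,B'_j$. We use two known results. The first is the factorization theorem ([GPT13]; in this form, [PP26, Theorem 2.4]).

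**Theorem 2.1** *Let $R$ be a semidefinite relaxation of size $S$. Take finitely many inequalities valid for $R$ and finitely many points of $\mathcal F$. Then the matrix of slacks of these points in these inequalities has psd rank at most $S+1$.*

A random string of bits is *$t$-wise uniform* if any $t$ of its bits are independent and unbiased. The degree of a function on bit strings is the degree of its multilinear polynomial.

**Theorem 2.2** (Pelleriti and Pokutta [PP26, Main Theorem 1]) *There are absolute constants $c_1,c_2>0$ with the following property. Let $d\ge1$, and let $\phi$ and $\psi$ map finite sets $Y'$ and $Y$ to bit strings of a common length. Assume that $\phi(y')$ and $\psi(y)$ are $2d$-wise uniform for uniformly random $y'$ and $y$. For each $y\in Y$ let $F_y$ be a function of degree at most $d$, and assume that all entries $H_{y'y}=F_y(\phi(y'))$ lie in $[0,1]$.*

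*Let $0<\rho<1$ and $\delta>0$. Choose $y$ uniformly, and obtain $z$ from $\psi(y)$ by flipping each bit independently with probability $(1-\rho^2)/2$. If $\mathbb E\,F_y(z)\le-\delta$, then*

$$c_2\,(\text{psd rank of }H)^2\ \ge\ \delta\exp\big(c_1d(1-\rho)^{3/2}\big).$$

## 3 Upper bounds

### 3.1 Local relaxations

Let $A_i$ be the support of row $i$. For a set $U$ of rows, let $\mathrm{opt}_U(c)$ be the least cost of a set of columns that covers $U$.

**Definition 3.1** *A relaxation $R\subseteq[0,1]^n$ is **$k$-local** if every $x\in R$ satisfies $Ax\ge\mathbf 1$ and*

$$\mathrm{opt}_U(c)\le\left(1+\frac{|U|}{k}\right)c^Tx\qquad\text{for all }U\text{ and all }c\ge0. \tag{2}$$

The next lemma uses randomized rounding with alteration (see [S01]). It treats the leftover rows optimally, as in [CKW09].

**Lemma 3.2** *If $k\le m$, a $k$-local relaxation has gap at most $2+\ln(m/k)$.*

*Proof.* Let $x\in R$ and $\lambda=\ln(m/k)$. Pick each column $j$ independently with probability $1-e^{-\lambda x_j}\le\lambda x_j$. Each row stays uncovered with probability at most $e^{-\lambda}$, so the set $U$ of uncovered rows has $\mathbb E|U|\le k$. Add an optimal cover of $U$. By (2), the expected total cost is at most $\lambda c^Tx+2c^Tx$. ■

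**Proof of Theorem 1.1(a).** We show that $\mathcal P_k$ is $k$-local. The rows of $Ax\ge\mathbf 1$ have pitch 1. To prove (2), assume $\mathrm{opt}_U(c)>0$ and set $\tau=\mathrm{opt}_U(c)/(k+|U|)$. Let $a_j=c_j$ if $c_j\ge\tau$, and $a_j=0$ otherwise.

The support of any point of $\mathcal F$ contains a set $I$ of at most $|U|$ columns that covers $U$. For this set,

$$\sum_{j\in I}a_j\ \ge\ \mathrm{opt}_U(c)-|U|\tau\ =\ k\tau .$$

Hence $a^Tx\ge k\tau$ is valid. Its positive coefficients are at least $\tau$, so its pitch is at most $k$. Every $x\in\mathcal P_k$ therefore satisfies $c^Tx\ge a^Tx\ge k\tau$, which is (2). ■

**Proof of Theorem 1.2(a).** Let $k=\lceil me^{2-\alpha}\rceil\le m$. We enforce each set of $k$ rows exactly; a similar device is used for packing in [EFRW26].

For each set $U$ of $k$ rows, form a digraph whose vertices are the subsets of $U$. It has an arc labeled $j$ from $U'$ to $U'\cup\{i\in U:j\in A_i\}$ whenever the latter set is larger than $U'$. We require $0\le x\le\mathbf 1$ and, for each $U$, a unit flow from $\emptyset$ to $U$ whose total on the arcs labeled $j$ is at most $x_j$, for every $j$.

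Every point of $\mathcal F$ supports a path from $\emptyset$ to $U$, so this is a relaxation. The labels on any such path are distinct and cover $U$. Decomposing the flow into paths gives $c^Tx\ge\mathrm{opt}_U(c)$ for all $c\ge 0$. In particular $Ax\ge\mathbf 1$. An arbitrary row set $U$ splits into at most $1+|U|/k$ sets of at most $k$ rows, so (2) holds.

By Lemma 3.2 the gap is at most $\alpha$. The size is at most

$$\binom mk(2^k+1)n+2n\ \le\ 4n\left(\frac{2em}{k}\right)^k\ \le\ 4ne^{\alpha k}.\qquad ■$$

### 3.2 A lifting that implies pitch $k$

We will need the following form of the theorem of [BZ04]. The argument follows [M20] and [FHW21], and we include it for the sake of the size bound.

**Proposition 3.3** *Suppose that $k\le m$ and that each row has at most $w$ ones. Then there is a linear relaxation contained in $\mathcal P_k$, of size at most $2n(emw/k)^k$.*

*Proof.* A *selection* $\sigma$ consists of a set $J$ of at most $k$ rows and a column $\sigma(i)\in A_i$ for each $i\in J$. It stands for the set of $x\in\mathcal F$ such that, for each $i\in J$, the first $j\in A_i$ with $x_j=1$ is $\sigma(i)$. There are at most $(emw/k)^k$ selections.

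Create a scalar $X_0[\sigma]$ and a vector $X[\sigma]\in\mathbb R^n$ for each $\sigma$, and impose:

1. $X_0[\emptyset]=1$ and $X[\emptyset]=x$.
2. $0\le X_j[\sigma]\le X_0[\sigma]$ for all $j$, and $X_{\sigma(i)}[\sigma]=X_0[\sigma]$ for $i\in J$.
3. If $|J|<k$ and $i\notin J$, then $(X_0[\sigma],X[\sigma])$ is the sum of the corresponding vectors over all extensions of $\sigma$ to $J\cup\{i\}$.

A point $x\in\mathcal F$ lifts by setting $(X_0[\sigma],X[\sigma])=(1,x)$ if $x$ lies in the set that $\sigma$ stands for, and $0$ otherwise.

Let $a^Tx\ge a_0$ be valid, of pitch $\le k$. We claim that $a^TX[\sigma]\ge a_0X_0[\sigma]$ whenever the columns $\sigma(i)$ are distinct and lie in the support of $a$. The proof is by downward induction on $|J|$.

If $\sum_{i\in J}a_{\sigma(i)}\ge a_0$, the claim follows from constraint 2. Otherwise $|J|<k$. Also, the 0-1 vector with ones on $\sigma(J)$ and outside the support of $a$ violates the inequality, so it is infeasible. Hence some row $i$ has $A_i\subseteq\mathrm{supp}(a)\setminus\sigma(J)$, and necessarily $i\notin J$. Apply constraint 3 to this row and use induction.

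The case $\sigma=\emptyset$ gives $a^Tx\ge a_0$. ■

## 4 Main lower bound

All our lower bounds for general relaxations come from one statement.

**Theorem 4.1** *There are constants $\gamma_0$ and $C_0$ with the following property. For every integer $\gamma\ge\gamma_0$ and real $\kappa\ge1$ there are set-covering problems (I) and (II) for which every semidefinite relaxation of gap at most $\gamma-1$ has size greater than $e^\kappa$. Moreover:*

*(I) has at most $\kappa\gamma^{43}e^\gamma$ rows, at most $e^{\gamma^6}$ ones in each row, and at most $e^{\gamma^6}$ times as many columns as rows.*

*(II) has at most $\kappa\exp(\gamma+C_0\sqrt{\gamma\ln\gamma})$ rows, and no more columns than rows.*

### 4.1 Brief outline of the proof

We give each of $N$ nodes a polynomial as its label. A *test* involves $q$ nodes. It evaluates their labels, adds a prescribed shift to each value, and asks that the $q$ results agree. The string of all shifts will determine the cost vector.

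The strings for which all tests can be passed form a linear code, and a random codeword is $2d$-wise uniform with $d=N/\gamma^{O(1)}$. For strings in a suitable coset of this code, even $\gamma$ labels per node fail to produce any agreement at many tests. Feige's partition systems [F98] turn the first situation into a cover of cost $N$, and the second into a lower bound of $\gamma N$. Theorem 2.2 then shows that no small relaxation certifies a bound noticeably above $N$ on the coset.

The exponent comes out right because there are only $N\gamma^{O(1)}$ tests, and in problem (I) each needs only $e^{\gamma}\gamma^{O(1)}$ rows. The use of agreement among many nodes is from [F98] and [M15]. Random systems built on linear codes are familiar from Lasserre lower bounds [T09], and the use of a code and one of its cosets is from [PP26].

**Parameters.** Throughout, $\gamma$ is larger than a suitable absolute constant. Let $q$ be an integer with $3\le q\le\gamma$, to be chosen later. Set

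$$\Delta=\gamma^5,\qquad W=\gamma^4,\qquad \ell=q(\gamma+1)\le2\gamma^2,\qquad N=q\lceil\gamma^{35}\kappa/q\rceil\le2\gamma^{35}\kappa .$$

Let $\mathbb K$ be the field with $Q=2^h$ elements, where $\gamma^6\le Q<2\gamma^6$. Note that $h\le\gamma$. We identify the additive group of $\mathbb K$ with strings of $h$ bits. A *label* is a polynomial over $\mathbb K$ of degree at most 2.

### 4.2 The tests

Split the $N$ nodes into classes $V_1,\dots,V_q$ of equal size. Let $T$ be a set of $N\Delta/q$ tests. A *slot* is a pair $(t,i)$ with $t\in T$ and $1\le i\le q$. We will assign to each slot a node $v(t,i)\in V_i$, so that every node gets exactly $\Delta$ slots.

Call a nonempty set of slots *closed* if every test that occurs in it occurs at least twice, and every node that occurs in it occurs at least four times.

**Lemma 4.2** *The assignment can be chosen so that no closed set has size at most $N/\gamma^{17}$.*

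*Proof.* Choose the $\Delta$-to-one maps $v(\cdot,i):T\to V_i$ uniformly and independently. We use the bound $\sum_{j\le u}\binom Bj\le(eB/u)^u$, valid for real $0<u\le B$.

A closed set of size $s$ involves at most $s/2$ tests and a set $V'$ of at most $s/4$ nodes. Once the tests are chosen, there are at most $(eq/2)^s$ choices for the $s$ slots. The preimage of $V'\cap V_i$ is a uniformly random subset of $T$ of density at most $q|V'|/N$. So $s$ given slots are all assigned to $V'$ with probability at most $(qs/4N)^s$.

For $s\le N/\gamma^{17}$, the probability that a closed set of size $s$ exists is therefore at most

$$\left[\left(\frac{2eN\Delta}{qs}\right)^{1/2}\left(\frac{4eN}{s}\right)^{1/4}\frac{eq}{2}\cdot\frac{qs}{4N}\right]^s\le\left[2\Delta^{1/2}q^{3/2}\left(\frac sN\right)^{1/4}\right]^s\le\left(2\gamma^{-1/4}\right)^s .$$

The sum over $s\ge1$ is less than 1. ■

Fix such an assignment. Give each slot a point $\xi_{t,i}\in\mathbb K$, so that the slots of any one node get distinct points. This is possible since $\Delta\le Q$.

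A *string* $z$ has one entry $z_{t,i}\in\mathbb K$ per slot, and so has $N\Delta h$ bits. Let $Y$ be the vector space of all $y=(p,\theta)$ consisting of a label $p_v$ for each node and a value $\theta_t\in\mathbb K$ for each test. Define the string $b^y$ by

$$b^y_{t,i}=\theta_t+p_{v(t,i)}(\xi_{t,i}). \tag{3}$$

**Lemma 4.3** *Let $d=\lfloor N/(2\gamma^{17})\rfloor$. For every string $b^0$ and uniformly random $y\in Y$, the bits of $b^0+b^y$ are $2d$-wise uniform.*

*Proof.* The entries (3) are linear forms in $y$. Consider the support of a nontrivial linear dependency among them. No test occurs in it exactly once, because of the term $\theta_t$. No node occurs in it once, twice or three times, because the evaluations of a label at up to three distinct points are linearly independent. So the support is closed, and has more than $2d$ elements.

Hence any $2d$ entries of $b^y$ are independent and uniform in $\mathbb K$. This implies the same for any $2d$ bits, and adding $b^0$ preserves the property. ■

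### 4.3 A coset on which the tests fail

A *list* is a set $L$ of at most $\gamma N$ pairs $(v,p)$, each consisting of a node and a label. The *load* of a test is the number of pairs in $L$ whose node is one of the $q$ nodes of the test. Given a string $b$, put

$$U_i(t)=\{p(\xi_{t,i})+b_{t,i}\ :\ (v(t,i),p)\in L\}. \tag{4}$$

We say that $t$ is *free* for $(L,b)$ if its load is at most $\ell$ and the sets $U_1(t),\dots,U_q(t)$ are pairwise disjoint.

**Lemma 4.4** *There is a string $b^0$ such that, for every $y\in Y$ and every list $L$, more than $|T|/(4\gamma)$ tests are free for $(L,b^0+b^y)$.*

*Proof.* It is enough to treat $y=0$. Indeed, replace each $(v,p)\in L$ by $(v,p+p_v)$, and replace $b^0+b^y$ by $b^0$. This preserves the loads, and translates all the sets $U_i(t)$ of a test $t$ by the same element $\theta_t$.

Fix $L$ and choose $b^0$ uniformly at random. The loads add up to $\Delta|L|\le\gamma q|T|$. So at least $|T|/(\gamma+1)\ge|T|/(2\gamma)$ tests have load at most $\ell$. Call these tests light.

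A light test fails to be free with probability at most $\ell^2/Q\le4/\gamma^2$, and these events are independent for different tests. Let $g=\lceil|T|/(4\gamma)\rceil$, so that $g\ge N\gamma^3/4$. The probability that $g$ or more light tests fail to be free is at most

$$\binom{|T|}{g}\left(\frac4{\gamma^2}\right)^g\le\left(\frac{16e}{\gamma}\right)^g\le e^{-N\gamma^3/4}.$$

The number of lists is at most $(eQ^3/\gamma)^{\gamma N}\le\exp(18\gamma N\ln\gamma)$. By the union bound, for some $b^0$ every list has fewer than $|T|/(4\gamma)$ light tests that are not free. ■

Fix this $b^0$. The next lemma is a version of Feige's partition systems.

**Lemma 4.5** *There are functions $f_1,\dots,f_M:\mathbb K\to\{1,\dots,q\}$, with $2\le M\le\gamma^3e^{\gamma+4\gamma/q}$, that have the following property. Whenever $U_1,\dots,U_q\subseteq\mathbb K$ are pairwise disjoint and of total size at most $\ell$, some $f_\mu$ satisfies $f_\mu(u)\ne i$ for all $i$ and all $u\in U_i$.*

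*Proof.* By disjointness, a uniformly random function works for given $U_1,\dots,U_q$ with probability at least

$$(1-1/q)^\ell\ \ge\ e^{-\ell/(q-1)}\ \ge\ e^{-(\gamma+1+4\gamma/q)}.$$

There are at most $(qQ+1)^\ell$ choices of the sets. So $M=\lceil(1+\ell\ln(qQ+1))\,e^{\gamma+1+4\gamma/q}\rceil$ independent random functions work with positive probability. This value of $M$ satisfies the stated bounds. ■

### 4.4 The two set-covering problems

The matrix must not depend on the string, so we have to provide for all possible shifts in advance. Problem (I) does this with extra columns and problem (II) with extra rows. In each case we define a cost vector $c^z$ for every string $z$, and a point $x^y$ for every $y=(p,\theta)\in Y$.

**Problem (I).** Take $q=\gamma$.

- There is a row $(t,\mu)$ for each test $t$ and each $1\le\mu\le M$.
- There is a column $(v,u)$ for each node $v$ and each vector $u$ that assigns an element $u_{t,i}\in\mathbb K$ to every slot of $v$. It covers row $(t,\mu)$ if $v=v(t,i)$ and $f_\mu(u_{t,i})=i$ for some $i$.
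- Under $c^z$, column $(v,u)$ costs 1 if some label $p$ satisfies $u_{t,i}=p(\xi_{t,i})+z_{t,i}$ on all slots of $v$. This label is then unique. Otherwise the column costs $W$.
- The point $x^y$ picks, for each node $v$, the column $(v,u)$ with $u_{t,i}=\theta_t$ on all slots of $v$.

**Problem (II).** Take $q=\lceil\sqrt{\gamma/\ln\gamma}\,\rceil$. Write $z_t=(z_{t,1},\dots,z_{t,q})$.

- There is a row $(t,\beta,\mu)$ for each test $t$, each $\beta\in\mathbb K^q$ and each $1\le\mu\le M$.
- There is a column $(v,p)$, of cost 1, for each node and label. It covers row $(t,\beta,\mu)$ if $v=v(t,i)$ and $f_\mu(p(\xi_{t,i})+\beta_i)=i$ for some $i$.
- There is a column $(t,\beta)$ for each test $t$ and each $\beta\in\mathbb K^q$. It covers the $M$ rows $(t,\beta,\mu)$. Under $c^z$ it costs $W$ if $\beta=z_t$, and 0 otherwise.
- The point $x^y$ picks all columns $(v,p_v)$, and all columns $(t,\beta)$ with $\beta\ne b^y_t$.

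Let $G_y(z)=(c^z)^Tx^y$, and let $\mathrm{dist}$ denote Hamming distance in bits.

**Lemma 4.6** *In both problems, the following hold for every $y\in Y$.*

*(i) $x^y\in\mathcal F$.*

*(ii) $G_y$ has degree at most $\Delta h$. For all $z$, $G_y(z)\le N\gamma^9$ and $G_y(z)\le N+W\,\mathrm{dist}(z,b^y)$.*

*(iii) If $b=b^0+b^y$, then $\mathrm{opt}(c^b)>\gamma N$.*

*Proof.* (i) Given $t$ and $\mu$, let $i=f_\mu(\theta_t)$. In (I), the column picked at node $v(t,i)$ covers $(t,\mu)$. In (II), the column picked at that node covers $(t,b^y_t,\mu)$, by (3) and because $\mathbb K$ has characteristic 2. The remaining rows of (II) are covered by the columns $(t,\beta)$.

(ii) In (I), $G_y$ is a sum of $N$ terms with values in $\{1,W\}$. The term of node $v$ depends only on the entries of $z$ at the $\Delta$ slots of $v$. By (3), it equals 1 if $z$ agrees with $b^y$ on those slots. In (II),

$$G_y(z)=N+W\,|\{t:z_t\ne b^y_t\}|,$$

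and the condition $z_t\neq b^y_t$ depends on $q\le\Delta$ entries. All three claims follow, using $N+W|T|\le N\gamma^9$.

(iii) Consider any set of columns of $c^b$-cost at most $\gamma N$. We will find a row that it does not cover.

Its columns of cost 1 define a list $L$. It contains at most $\gamma N/W$ columns of cost $W$, and each of these covers rows of at most $\Delta$ tests. Now

$$\frac{\gamma N\Delta}{W}=\frac{\gamma q|T|}{W}\le\frac{|T|}{4\gamma}.$$

By Lemma 4.4, there is a test $t$ that is free for $(L,b)$ and none of whose rows is covered by a chosen column of cost $W$.

Apply Lemma 4.5 to the sets (4) of this test, obtaining an index $\mu$. In (I), no chosen column of cost 1 covers row $(t,\mu)$. In (II), no chosen column of cost 1 covers row $(t,b_t,\mu)$, and no column of cost 0 covers it either. In both cases the row is uncovered. ■

### 4.5 Formal proof of Theorem 4.1

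Let $R$ be a semidefinite relaxation of either problem, of size $S$ and gap at most $\gamma-1$. Set $\psi(y)=b^y$ and $\phi(y')=b^0+b^{y'}$ for $y,y'\in Y$.

By Lemma 4.6(iii), every $x\in R$ satisfies

$$(c^{\phi(y')})^Tx\ \ge\ \frac{\gamma N}{\gamma-1}\ \ge\ \left(1+\frac1\gamma\right)N\qquad\text{for all }y'\in Y. \tag{5}$$

Define

$$F_y(z)=\frac{G_y(z)-(1+1/\gamma)N}{N\gamma^9},\qquad H_{y'y}=F_y(\phi(y')).$$

Up to scaling, $H$ is the matrix of slacks of the points $x^y$ in the outer inequalities of (5). By Theorem 2.1 its psd rank is at most $S+1$.

We now check the hypotheses of Theorem 2.2. The entries of $H$ lie in $[0,1]$, by (5) and Lemma 4.6(i), (ii). Both $\phi$ and $\psi$ are $2d$-wise uniform by Lemma 4.3, where $d\ge\gamma^{18}\kappa/4$. The degree of $F_y$ is at most $\Delta h\le\gamma^6\le d$.

Take $\rho=1-\gamma^{-11}/2$. Each of the $N\Delta h\le N\gamma^6$ bits is flipped with probability $(1-\rho^2)/2\le1-\rho$. By Lemma 4.6(ii),

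$$\mathbb E\,G_y(z)\ \le\ N+\gamma^4\cdot N\gamma^6\cdot\frac{\gamma^{-11}}{2}\ =\ \left(1+\frac1{2\gamma}\right)N .$$

So $\mathbb E\,F_y(z)\le-\gamma^{-10}/2$. Since $d(1-\rho)^{3/2}\ge\gamma^{3/2}\kappa/12$, Theorem 2.2 gives

$$c_2(S+1)^2\ \ge\ \tfrac12\gamma^{-10}\exp\left(c_1\gamma^{3/2}\kappa/12\right).$$

If $\gamma_0$ is large enough, this implies $S>e^\kappa$ for every $\kappa\ge1$.

It remains to count rows and columns. Problem (I) has

$$|T|M\ \le\ 2\gamma^{35}\kappa\cdot\gamma^4\cdot\gamma^3e^{\gamma+4}\ \le\ \kappa\gamma^{43}e^\gamma$$

rows. Each row has at most $qQ^\Delta\le e^{\gamma^6}$ ones. There are $NQ^\Delta$ columns, and $N\le|T|M$.

Problem (II) has $|T|Q^qM$ rows. Both $q\ln Q$ and $4\gamma/q$ are $O(\sqrt{\gamma\ln\gamma})$, so this number is at most $\kappa\exp(\gamma+C_0\sqrt{\gamma\ln\gamma})$. It has $NQ^3+|T|Q^q\le M|T|Q^q$ columns. The theorem is proved. ■

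### 4.6 Consequences

Repeating a row does not change $\mathcal F$. So a problem with at most $m$ rows may be regarded as having exactly $m$.

**Proof of Theorem 1.2(b), (c).** Apply Theorem 4.1 with $\gamma=\max\{\lceil\gamma_0\rceil,\lceil\alpha\rceil+1\}$. Then $\gamma-1\ge\alpha$ and $\gamma\le\alpha+O(1)$. If $C$ is large enough, problem (I) gives (b) and problem (II) gives (c). ■

**Proof of Theorem 1.1(b).** Let $\lambda=\ln(m/k)$. Since $\ln\ln16>1$, the choice of $C$ takes care of all $\lambda$ below any given constant. So assume that $\lambda$ is large.

Take problem (I) with $\kappa=k\lambda^7$ and $\gamma=\lfloor\lambda-50\ln\lambda\rfloor$. It has at most $k\lambda^{50}e^\gamma\le m$ rows. Proposition 3.3 gives a linear relaxation $R\subseteq\mathcal P_k$ whose size has logarithm at most

$$\ln(2m)+\lambda^6+k(1+\lambda+\lambda^6)\ \le\ k\lambda^7 .$$

Here we used $\ln m\le\lambda+k$. By Theorem 4.1 the gap of $R$ exceeds $\gamma-1\ge\lambda-50\ln\lambda-2$. The gap of $\mathcal P_k$ is at least that of $R$. ■

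**Proof of Corollary 1.3.** (a) For $k=\lceil e^2m^\delta\rceil$, the lifting of Proposition 3.3 has size $\exp(O(m^\delta\ln m))$. By Theorem 1.1(a) its gap is at most $(1-\delta)\ln m$. The lower bound is Theorem 1.2(c) with $\alpha=(1-\delta)\ln m$.

(b) Use Theorem 1.2(c) with $\alpha=\ln m-(C+1)\sqrt{\ln m\ln\ln m}$. Then $\kappa\ge\exp(\sqrt{\ln m\ln\ln m})$, so $e^\kappa$ is superpolynomial in $m$. ■

**Comment 4.7** Each column of problem (I) has at most $\Delta M\le\gamma^9e^\gamma$ ones. Consider therefore problems with at most $B$ ones per column, where $B$ is large and fixed. In the worst case, every semidefinite relaxation of gap at most $\ln B-O(\ln\ln B)$, for a suitable implied constant, has size exponential in $m$. The continuous relaxation already has gap at most $1+\ln B$. The corresponding NP-hardness result is due to Trevisan [T01].

## 5 Future work

When $\alpha$ is of order $\ln m$, problem (I) has quasi-polynomially many columns. We do not know whether the precision of Theorem 1.2(b) can be reached with polynomially many. We have made no effort to reduce the exponent 43. It would be interesting to find the true second-order term in Theorem 1.1, and to replace our random choices by explicit ones.

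Our lower bounds concern the worst case. A natural next step is to identify structured classes of matrices on which the pitch hierarchy is again as strong as any formulation of comparable size.

## Appendix – Repeated columns and the Lasserre hierarchy

Here we prove Theorem 1.4. Level $r$ of the Lasserre hierarchy optimizes over linear functionals $\tilde{\mathbb E}$ on multilinear polynomials that satisfy:

- $\tilde{\mathbb E}[1]=1$;
- $\tilde{\mathbb E}[p^2]\ge0$ whenever $\deg p\le r+1$;
- $\tilde{\mathbb E}[gp^2]\ge0$ for each constraint $g\ge0$, whenever $\deg p\le r$.

As in the appendix of [BZ04], we use a true probability measure on the cube that puts weight on infeasible points. Only the conditions for the covering rows then need to be checked. Polynomial approximation has been used before to bound Lasserre rank; see [K19].

Let $x^*\in[0,1]^n$ be optimal for the continuous relaxation of $A$. Set $D=\lceil32r^3/\varepsilon^3\rceil$ and $s_0=4r/\varepsilon^2$. For $0\le s\le D$, let $\mathbb E_s$ denote expectation when each copy of column $j$ equals 1 independently with probability $sx_j^*/D$. Fix a row of $A'$, let $Z$ be the sum of its variables, and let $p$ be multilinear of degree at most $r$.

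**Lemma A.1** *If $s_0\le s\le D$, then $\mathbb E_s[(Z-1)p^2]\ge(1-\varepsilon)\,s\,\mathbb E_s[p^2]$.*

*Proof.* Let $\|\cdot\|$ be the $L^2$ norm for $\mathbb E_s$. Below, $j$ ranges over the variables of the row, and $\pi_j$ is the probability that $x_j=1$. Then $\sum_j\pi_j\ge s$.

Setting $x_j=1$ in $p$ gives $p_j=p+(1-x_j)\partial_jp$, and $\mathbb E_s[Zp^2]=\sum_j\pi_j\|p_j\|^2$. Expanding $p$ in the orthogonal products of the functions $x_j-\mathbb E_sx_j$, over all variables, shows that

$$\sum_j\pi_j\|(1-x_j)\partial_jp\|^2=\sum_j\pi_j(1-\pi_j)\|\partial_jp\|^2\le r\|p\|^2 .$$

By the triangle inequality, $\big(\sum_j\pi_j\|p_j\|^2\big)^{1/2}\ge(\sqrt s-\sqrt r)\|p\|$. Finally, $(\sqrt s-\sqrt r)^2-1\ge s-2\sqrt{sr}\ge(1-\varepsilon)s$. ■

**Lemma A.2** *There is a nonnegative measure $\omega$ on $[s_0,D]$, of mass at most $1/(1-\varepsilon)$, such that $G(0)\le\int G\,d\omega$ for every polynomial $G$ of degree at most $2r$ that is nonnegative on $[s_0,D]$.*

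*Proof.* Let $G$ be any real polynomial of degree at most $2r$. Let $B$ and $B'$ be the maxima of $|G|$ on $[0,D]$ and on $[s_0,D]$. Markov's inequality for polynomials gives $|G'|\le8r^2B/D$ on $[0,D]$. Hence

$$B\ \le\ B'+8r^2s_0B/D\ \le\ B'+\varepsilon B,$$

and so $|G(0)|\le B'/(1-\varepsilon)$.

By the Hahn-Banach and Riesz theorems, evaluation at 0 is represented on these polynomials by a signed measure on $[s_0,D]$ of total variation at most $1/(1-\varepsilon)$. Let $\omega$ be its absolute value. ■

**Proof of Theorem 1.4.** Let $d\nu=d\omega/((1-\varepsilon)s)$. Its mass is at most $1/((1-\varepsilon)^2s_0)<1$. Mix the product measures according to $\nu$, and put the remaining probability on the zero vector. Write $\mathbb E$ for the resulting expectation.

The function $G(s)=\mathbb E_s[p^2]$ is a polynomial of degree at most $2r$. It is nonnegative on $[0,D]$, and $G(0)=p(0)^2$. By the two lemmas,

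$$\mathbb E[(Z-1)p^2]\ \ge\ -p(0)^2+\int(1-\varepsilon)\,s\,G(s)\,d\nu\ =\ -G(0)+\int G\,d\omega\ \ge\ 0 .$$

So $\mathbb E$ is feasible at level $r$. Its cost is $c^Tx^*\int s\,d\nu\le(1-\varepsilon)^{-2}c^Tx^*$, which proves the first statement.

For the second, Corollary 1.3(b) provides a matrix with $m$ rows and at most $m$ columns whose continuous relaxation has gap $(1-o(1))\ln m$. Apply the first statement with $r=m$ and $\varepsilon=1/\ln m$. Copying columns leaves the integer optimum unchanged, and for large $m$ the new matrix has at most $m^5$ columns. The bound on $\mathcal P_m$ is Theorem 1.1(a). ■

## References

[AAT05] M. Alekhnovich, S. Arora and I. Tourlakis, Towards strong nonapproximability results in the Lovász-Schrijver hierarchy, *Proc. STOC* (2005).

[BFPS19] A. Bazzi, S. Fiorini, S. Pokutta and O. Svensson, No small linear program approximates vertex cover within a factor $2-\epsilon$, *Mathematics of Operations Research* **44** (2019).

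[BZ04] D. Bienstock and M. Zuckerberg, Subset algebra lift operators for 0-1 integer programming, *SIAM J. on Optimization* **15** (2004). Extended version: CORC Report 2002-01.

[BZ06] D. Bienstock and M. Zuckerberg, Approximate fixed-rank closures of covering problems, *Mathematical Programming* **105** (2006), 9–27.

[C79] V. Chvátal, A greedy heuristic for the set-covering problem, *Mathematics of Operations Research* **4** (1979).

[CFG13] E. Chlamtáč, Z. Friggstad and K. Georgiou, Lift-and-project methods for set cover and knapsack, *Proc. WADS* (2013).

[CHK20] M. Cygan, M. M. Halldórsson and G. Kortsarz, Tight bounds on subexponential time approximation of set cover and related problems, *Proc. WAOA* (2020).

[CKW09] M. Cygan, Ł. Kowalik and M. Wykurz, Exponential-time approximation of weighted set cover, *Information Processing Letters* **109** (2009).

[EFRW26] F. Eisenbrand, S. Fiorini, L. Rohwedder and J. Wei, Polyhedral extended formulations that approximate the Gomory closure for packing problems, arXiv:2607.09222 (2026).

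[F98] U. Feige, A threshold of $\ln n$ for approximating set cover, *J. of the ACM* **45** (1998).

[FHW21] S. Fiorini, T. Huynh and S. Weltge, Strengthening convex relaxations of 0/1-sets using Boolean formulas, *Mathematical Programming* (2021); arXiv:1711.01358.

[GPT13] J. Gouveia, P. A. Parrilo and R. R. Thomas, Lifts of convex sets and cone factorizations, *Mathematics of Operations Research* **38** (2013).

[K19] A. Kurpisz, Sum-of-squares bounds via Boolean function analysis, *Proc. ICALP* (2019).

[L03] M. Laurent, A comparison of the Sherali-Adams, Lovász-Schrijver and Lasserre relaxations for 0-1 programming, *Mathematics of Operations Research* **28** (2003), 470–496.

[M15] D. Moshkovitz, The projection games conjecture and the NP-hardness of $\ln n$-approximating set-cover, *Theory of Computing* **11** (2015).

[M20] M. Mastrolilli, High degree sum of squares proofs, Bienstock-Zuckerberg hierarchy and Chvátal-Gomory cuts, *SIAM J. on Optimization* (2020); arXiv:1709.07966.

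[PP26] N. Pelleriti and S. Pokutta, Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, preprint, arXiv:2612.35578 (2026).

[S01] A. Srinivasan, New approaches to covering and packing problems, *Proc. SODA* (2001).

[T01] L. Trevisan, Non-approximability results for optimization problems on bounded degree instances, *Proc. STOC* (2001).

[T09] M. Tulsiani, CSP gaps and reductions in the Lasserre hierarchy, *Proc. STOC* (2009).
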